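# A short proof that ground-truth-free uncertainty metrics are maximized by their ground truths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty scores have to be evaluated on labeled test data, although the quantities they estimate are never observed. Pignet, Regniez and Klein (2025) justify two metrics for this task, UQ-AUC and UQ-C-index, by identifying their maximizers with the scores that rank inputs like an uncertainty ground truth. The substantial half of this result concerns UQ-C-index, and its proof goes through predictive entropies and nine cases. We replace that analysis with one identity, in which the first of two terms dominates the second. The proof is self-contained. It also shows exactly which degenerate cases the original statements must exclude, and it extends to models whose softmax outputs have atoms.

## 1 INTRODUCTION

Uncertainty quantification (UQ) is meant to tell the user of a classifier which predictions deserve trust. A UQ method typically does so through a scoring function $s:\mathcal X\to\mathbb R$, with large values flagging doubtful predictions. Before such a function is deployed it must itself be assessed, and a test set contains no uncertainty labels. It is therefore important to know what a metric computed from input-label pairs actually rewards.

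We work in the setting of Pignet et al. (2025). Let $(X,Y)$ be a random pair in $\mathcal X\times\{0,1\}$ and let $\pi_y(\mathbf x)=P(Y=y\mid X=\mathbf x)$. All functions and sets are measurable. Fix a Bayes classifier $\hat y_{\rm bay}(\mathbf x)\in\arg\max_y\pi_y(\mathbf x)$. Its local error is

$$
\mathrm{err}(\mathbf x)=1-\pi_{\hat y_{\rm bay}(\mathbf x)}(\mathbf x)\in[0,\tfrac12].
$$

The Bayes label is unique at $\mathbf x$ exactly when $\mathrm{err}(\mathbf x)<\frac12$.

A trained model issues a probability vector $\hat{\boldsymbol\pi}(\mathbf x)$ and a label $\hat y(\mathbf x)\in\arg\max_y\hat\pi_y(\mathbf x)$. Two unobservable ground truths are attached to it, each with an observable counterpart:

- The **misclassification probability** is $\phi(\mathbf x)=1-\pi_{\hat y(\mathbf x)}(\mathbf x)$. Its counterpart is the error indicator $V=\mathbf 1\{Y\ne\hat y(X)\}$.
- The **misalignment with the Bayes classifier** is $\varphi(\mathbf x)=1-\hat\pi_{\hat y_{\rm bay}(\mathbf x)}(\mathbf x)$. Its counterpart is the gap $\Delta=1-\hat\pi_Y(X)$.

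UQ-AUC measures the concordance of a score with $V$, and UQ-C-index its concordance with $\Delta$. The main result of Pignet et al. (2025, Theorems 2.3 and 2.5) is that the maximizers of these metrics are the scores ranking inputs like $\phi$ and $\varphi$ respectively.

This note makes three contributions:

- We give a short proof of the UQ-C-index theorem, with no sorting of softmax entries, no entropy and no sub-cases. We include the classical argument for UQ-AUC, so that both halves are covered without any external result.
- We determine exactly when there are no other maximizers than the announced ones.
- We describe the maximizers of UQ-C-index without the original no-atom hypothesis.

### 1.1 Scope

**The original statements need two qualifications.** First, the formulas printed by Pignet et al. give full credit to tied scores, so that a constant score would attain the value 1. We give ties the usual half credit. This is equivalent to using the ranking risk on which their proofs are based (Appendix E). Second, the "only if" directions fail when the Bayes label is ambiguous with positive probability (UQ-C-index), or when a level set of $\phi$ can be split (UQ-AUC). We prove the "if" directions under the original hypotheses, and the "only if" directions in every case where they are true. Section 4 gives a counterexample in each remaining case.

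**This note is about maximizers only.** We do not revisit the results of Pignet et al. on sub-level sets, or their experiments.

## 2 IDENTIFYING THE MAXIMIZERS OF THE METRICS

This section reduces both metrics to a question about pairs of inputs, and then answers that question for each of them.

Throughout, $(X',Y')$ is an independent copy of $(X,Y)$, and a prime marks any quantity computed from this copy. We write $S=s(X)$ and $G=g(X)$ for scoring functions $s$ and $g$, and set $\operatorname{sgn}0=0$.

The class $\mathcal E_g$ consists of the scores $s$ for which the events $\{S<S'\}$ and $\{G<G'\}$ coincide almost surely (a.s.). Since the two copies can be exchanged,

$$
s\in\mathcal E_g\iff \operatorname{sgn}(S-S')=\operatorname{sgn}(G-G')\quad\text{a.s.}\tag{1}
$$

For a real function $D$ of $(X,Y)$, define

$$
C_D(s)=P(S<S'\mid D\le D')+\tfrac12\,P(S=S'\mid D\le D').\tag{2}
$$

Then $\text{UQ-AUC}=C_V$ and $\text{UQ-C-index}=C_\Delta$. Maximization is over all scoring functions, with the model held fixed.

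### 2.1 Reducing a metric to pairs of inputs

The order in which a pair of inputs should be ranked is given by the sign of

$$
K=E\big[\operatorname{sgn}(D-D')\mid X,X'\big].
$$

The following lemma is the standard conditioning argument of Clémençon et al. (2008, Proposition 1), with its equality case.

**Lemma 2.1.** *Suppose a score $g$ satisfies $\operatorname{sgn}(G-G')=\operatorname{sgn}K$ a.s. on $\{K\neq0\}$. Then $s$ maximizes $C_D$ iff $\operatorname{sgn}(S-S')=\operatorname{sgn}(G-G')$ a.s. on $\{K\ne0\}$.*

Appendix A contains the proof. All that remains is to compute $K$ for each metric.

### 2.2 Checking that UQ-AUC rewards the order of $\phi$

Say that a subset of $\mathcal X$ can be *split* if it is the disjoint union of two sets of positive probability.

**Theorem 2.2 (Maximizers of UQ-AUC).** *A score $s$ maximizes UQ-AUC iff, almost surely,*

$$
\phi(X)<\phi(X')\ \Longrightarrow\ S<S'.\tag{3}
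$$

*In particular, every member of $\mathcal E_\phi$ is a maximizer. If no level set $\{\phi=c\}$ can be split, for instance if $\phi(X)$ has no atom, then $s$ is a maximizer iff $s\in\mathcal E_\phi$.*

Here $K=\phi(X)-\phi(X')$. The details are in Appendix B.

### 2.3 Checking that UQ-C-index rewards the order of $\varphi$

We now come to the main theorem.

**Theorem 2.3 (Maximizers of UQ-C-index).** *Assume that the law of $\hat{\boldsymbol\pi}(X)$ has no atom. Then every member of $\mathcal E_\varphi$ maximizes UQ-C-index. If the Bayes label is a.s. unique, then $s$ is a maximizer iff $s\in\mathcal E_\varphi$.*

Uniqueness of the Bayes label is what makes $\varphi$ well defined in the first place: without it, $\mathcal E_\varphi$ depends on an arbitrary choice.

Write $U=\varphi(X)$ and $e=\mathrm{err}(X)$. The proof, in Appendix C, consists of the identity

$$
\boxed{\,K=(1-e-e')\operatorname{sgn}(U-U')+(e'-e)\operatorname{sgn}(U+U'-1)\,}\tag{4}
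$$

and the observation that $1-e-e'\ge|e'-e|$, because Bayes errors are at most $\frac12$.

The second term of (4) determines the sign only when $U=U'$. It therefore also tells us what happens for saturated or quantized models, which the no-atom hypothesis excludes.

**Theorem 2.4 (Arbitrary models).** *Assume only that the Bayes label is a.s. unique. Then $s$ maximizes UQ-C-index iff, almost surely, $S<S'$ holds whenever*

$$
U<U'\qquad\text{or}\qquad\big(U=U'\ne\tfrac12\ \text{ and }\ \phi(X)<\phi(X')\big).
$$

This extension is proved in Appendix D. It says that UQ-C-index sorts inputs by $\varphi$ and breaks ties by $\phi$, except among inputs where the model outputs $(\frac12,\frac12)$.

## 3 RELATED WORK

The use of ROC-AUC to evaluate misclassification detection was popularized by Hendrycks and Gimpel (2017). Its maximizers are known from bipartite ranking (Clémençon et al., 2008, Example 1; Menon and Williamson, 2016), and we claim no novelty for characterization (3) or its proof. That condition is the almost sure version of what Franc et al. (2023) call a proper uncertainty score.

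Non-binary targets such as $\Delta$ are harder, because the pairwise preferences given by $K$ may contain cycles. In that case no score meets the hypothesis of Lemma 2.1. Clémençon and Achab (2017) study models whose conditional distribution functions do not cross. Nowak-Vila et al. (2023) study wider families, including the one where the conditional mean gives an optimal order, and they exhibit cycles.

Neither the non-crossing condition nor the conditional mean explains Theorem 2.3. Take two inputs with $(U,e)=(0.1,0.4)$ and $(U',e')=(0.2,0)$. Then $\Delta$ equals $0.1$ or $0.9$ while $\Delta'=0.2$, so the distribution functions cross. The conditional means are $0.42$ and $0.2$, yet $K=-0.2$, so the first input should receive the lower score.

The closest work is of course Pignet et al. (2025), who introduced UQ-C-index and discovered its link with $\varphi$. Theirs is the only earlier proof of that link that we know.

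### 3.1 Comparison of the proofs

Both proofs condition on two inputs and sum over the four label pairs. Pignet et al. evaluate $P(\Delta>\Delta'\mid X,X')$ by locating the smallest of four softmax entries, which gives two cases. They obtain a ranking rule expressed through entropies and agreement with the Bayes classifier. Matching this rule with the order of $\varphi$ takes four sub-cases in one direction and three in the other.

We evaluate the expected sign of $\Delta-\Delta'$ instead. Flipping both labels negates this difference, so the four terms combine into the two terms of (4). The order of $\varphi$ appears directly, and there is no intermediate rule to identify.

To exclude other maximizers, Pignet et al. build an improved ranking rule. That rule depends on the labels, so it is not an admissible competitor, which is why the exceptions of Section 4 do not appear in their argument. Here the converse is the equality case of a pointwise inequality.

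## 4 EXAMPLES

The following examples show that the qualifications of Section 1.1 cannot be avoided. They are not used in the proofs.

**Full credit for ties.** A constant score gives $P(S\le S'\mid D\le D')=1$. It belongs to $\mathcal E_g$ only if $g(X)$ is a.s. constant. The printed formulas thus cannot be read literally for tied scores.

**Ambiguous Bayes labels.** Suppose $\hat{\boldsymbol\pi}(X)$ has no atom and $A=\{\mathrm{err}=\frac12\}$ has positive probability. Switching $\hat y_{\rm bay}$ on $A$ gives another Bayes classifier and leaves the metric unchanged. The corresponding ground truth $\tilde\varphi$ equals $1-\varphi$ on $A$, and it is a maximizer by the first assertion of Theorem 2.3. It reverses the strict order of almost every pair in $A\times A$, so $\tilde\varphi\notin\mathcal E_\varphi$.

**Level sets that can be split.** Suppose $\{\phi=c\}$ is the disjoint union of sets $A$ and $B$ of positive probability. The score $s=\phi+\mathbf 1_{A\cup\{\phi>c\}}$ satisfies (3), so it maximizes UQ-AUC. It separates $A$ from $B$, so $s\notin\mathcal E_\phi$.

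The conditions for the converses in Theorems 2.2 and 2.3 are therefore necessary as well as sufficient.

## 5 CONCLUSION

The link between UQ-C-index and its ground truth comes from two facts. Flipping a binary label turns the gap $\Delta$ into $1-\Delta$, and the Bayes label is at least as likely as the other one. Identity (4) combines them and gives the maximizers directly, with or without atoms. The first fact is specific to two classes, so the argument says nothing about the gap of a multiclass model.

---

# Supplementary Materials

Appendices A and C together form the complete proof of the main theorem.

## A PROOF OF LEMMA 2.1

Let $\sigma=\operatorname{sgn}(S-S')$, so that $C_D(s)=E[\frac{1-\sigma}2\mid D\le D']$. Exchanging the two copies gives

$$
-E[\sigma\mathbf 1_{D\le D'}]=E[\sigma\mathbf 1_{D\ge D'}].
$$

Both sides thus equal their average, which is $\frac12E[\sigma\operatorname{sgn}(D-D')]=\frac12E[\sigma K]$. Hence

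$$
C_D(s)=\frac12+\frac{E[\sigma K]}{4P(D\le D')}.\tag{5}
$$

Pointwise, $\sigma K\le|K|$, with equality iff $K=0$ or $\sigma=\operatorname{sgn}K$. By hypothesis, $g$ achieves equality a.s. So $s$ is a maximizer iff it also achieves equality a.s. ∎

## B PROOF OF THEOREM 2.2

Since $V$ is binary, $\operatorname{sgn}(V-V')=V-V'$, and so $K=\phi(X)-\phi(X')$. By Lemma 2.1 with $g=\phi$, a score is a maximizer iff

$$
\operatorname{sgn}(S-S')=\operatorname{sgn}(\phi(X)-\phi(X'))\quad\text{a.s. on }\{\phi(X)\ne\phi(X')\}.
$$

This is (3), by symmetry between the copies, and it holds for all $s\in\mathcal E_\phi$ by (1).

Now suppose that no level set can be split. On each level set of positive probability, the conditional distribution function of $S$ takes only the values 0 and 1, so $S$ is a.s. constant there. Up to a null event, $\phi(X)=\phi(X')$ requires both inputs to lie in one of these countably many sets. Hence $S=S'$ a.s. on $\{\phi(X)=\phi(X')\}$, and every maximizer satisfies (1) with $g=\phi$. ∎

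## C PROOF OF THEOREM 2.3

Given $(X,X')$, the gaps $\Delta$ and $\Delta'$ are independent. The first equals $U$ with probability $1-e$ and $1-U$ with probability $e$, and likewise for the second. The four outcomes are:

| Labels differing from the Bayes label | $\Delta-\Delta'$ | Probability |
|---|---|---|
| neither | $U-U'$ | $(1-e)(1-e')$ |
| both | $-(U-U')$ | $ee'$ |
| $Y'$ only | $U+U'-1$ | $(1-e)e'$ |
| $Y$ only | $-(U+U'-1)$ | $e(1-e')$ |

Averaging the signs gives (4), without any hypothesis.

For every $c$, the event $\{U=c\}$ is contained in the null event $\{\hat\pi_1(X)\in\{c,1-c\}\}$. By independence, $U\ne U'$ a.s. Multiplying (4) by $\operatorname{sgn}(U-U')$ then gives, almost surely,

$$
K\operatorname{sgn}(U-U')\ \ge\ 1-e-e'-|e'-e|\ =\ 1-2\max(e,e')\ \ge\ 0.\tag{6}
$$

So Lemma 2.1 applies with $g=\varphi$, and every member of $\mathcal E_\varphi$ is a maximizer.

If the Bayes label is a.s. unique, the last inequality in (6) is a.s. strict, so $K\ne0$ a.s. The criterion of Lemma 2.1 is then exactly (1), that is, $s\in\mathcal E_\varphi$. ∎

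## D PROOF OF THEOREM 2.4

On $\{U\ne U'\}$, inequality (6) still holds and gives $\operatorname{sgn}K=\operatorname{sgn}(U-U')$ a.s.

On $\{U=U'\}$, identity (4) reads $K=(e'-e)\operatorname{sgn}(2U-1)$, which vanishes if $U=\frac12$. If $U<\frac12$, the model predicts the Bayes label and $\phi(X)=e$. If $U>\frac12$, it predicts the other label and $\phi(X)=1-e$. The same holds for $X'$, so

$$
K=\phi(X)-\phi(X')\quad\text{on }\{U=U'\ne\tfrac12\}.
$$

Up to a null event, the condition displayed in the theorem is therefore $K<0$. By symmetry between the copies and Lemma 2.1, it remains to exhibit one score meeting the hypothesis of that lemma. Following the idea of the distributional transform (Rüschendorf, 2009), we spread each atom of $U$ over an interval:

$$
g(\mathbf x)=\varphi(\mathbf x)+P\big(U<\varphi(\mathbf x)\big)+\phi(\mathbf x)\,P\big(U=\varphi(\mathbf x)\big).
$$

If $\varphi(\mathbf x)<\varphi(\mathbf x')$, then $0\le\phi\le1$ yields

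$$
g(\mathbf x)\le\varphi(\mathbf x)+P\big(U\le\varphi(\mathbf x)\big)<\varphi(\mathbf x')+P\big(U<\varphi(\mathbf x')\big)\le g(\mathbf x').
$$

On $\{U=U'\}$, the common value is a.s. an atom of $U$, so $G-G'$ is a positive multiple of $\phi(X)-\phi(X')$. Thus $\operatorname{sgn}(G-G')=\operatorname{sgn}K$ a.s. on $\{K\ne0\}$. ∎

## E OTHER CONVENTIONS FOR TIES

This appendix checks that the results do not depend on the particular form of (2).

**Ranking risk.** The proofs of Pignet et al. minimize $L(s)=P\big((D-D')\,r_s<0\big)$, where $r_s=1$ if $S\ge S'$ and $r_s=-1$ otherwise. We have $r_s=\sigma+\mathbf 1_{S=S'}$, and exchanging the copies shows that $E[\mathbf 1_{S=S'}\operatorname{sgn}(D-D')]=0$. Therefore

$$
2L(s)=P(D\ne D')-E[r_s\operatorname{sgn}(D-D')]=P(D\ne D')-E[\sigma K].
$$

By (5), the minimizers of $L$ are exactly the maximizers of $C_D$.

**Strict conditioning.** The usual ROC-AUC conditions on $D<D'$. If this event has positive probability, Appendix A applies with strict inequalities between $D$ and $D'$. Only the denominator of (5) changes, so the maximizers are the same.

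**No credit for ties, or no ties.** One may drop the second term of (2), or keep the printed formula of Pignet et al. and admit only scores with $P(S=S')=0$. Either criterion is at most $C_D$ on admissible scores and equals $C_D$ on scores without ties. Under the no-atom hypothesis, members of $\mathcal E_\varphi$ have no ties. They therefore remain maximizers, and any other maximizer must also maximize $C_\Delta$. Theorem 2.3 thus holds unchanged for both criteria, and so does Theorem 2.2 when $\phi(X)$ has no atom.
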